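# When Does a Nearly Optimal LeJEPA Encoder Plan Well?

Claude

*Autonomous unpublished manuscript*

## Abstract

A small training loss is of little use to an agent if the resulting plans are bad. Klindt, LeCun and Balestriero proved that in a Gaussian world nearly optimal LeJEPA encoders are nearly rotations, and that exact rotations plan optimally. We show that, for the straight-line planner of their experiments, these guarantees can be joined *if and only if the latent dimension $N$ is at most three*. Let $\Delta$ be the normalized alignment gap, maximized over view correlations. For $N\le3$, planning regret is $O(\Delta)$ at every horizon. For $N\ge4$, there are smooth, invertible, exactly Gaussian encoders with arbitrarily small $\Delta$ whose typical plan passes close to *every* state in an arbitrarily large ball. We also determine what survives for $N\ge4$. The worst regret of an $L$-Lipschitz encoder is of order $\min\{1,\Delta L^{N-3}\}$. With $T$ waypoints the regret is $O(T\Delta)$, and the factor $T$ is optimal up to logarithms.

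## 1 Introduction

LeJEPA [1] aligns the embeddings of related views while keeping their distribution Gaussian. Klindt, LeCun and Balestriero [2] showed that in a Gaussian world its optimum is a rotation of the true latents. Their Theorem 3 bounds the distance from a rotation by the excess loss. Their Theorem 4 shows that a rotation leaves optimal plans unchanged, but it assumes an exact optimum. The link between the two is an experiment on an arm with two joints, where better linear recovery gives shorter decoded paths. *Does nearly optimal alignment guarantee nearly optimal plans?*

It does for two or three latent variables, and it fails for four or more.

**Contributions.** We bound the worst-case planning regret from both sides, for encoders that are invertible and exactly Gaussian.

| | $N=2,3$ | $N\ge4$ |
|---|---|---|
| No further restriction (Thms. 1–3) | $\asymp\min\{1,\Delta\}$ | maximal, however small $\Delta>0$ is |
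| $L$-Lipschitz encoder (Thm. 3) | $\asymp\min\{1,\Delta\}$ | $\asymp\min\{1,\Delta L^{N-3}\}$ |
| Regret per unit gap, $T$ waypoints (Thm. 5) | $O(1)$ | $T^{1-o(1)}$ |

We also show that an alignment loss with exponent $p\ge2$ certifies planning exactly when $p\ge N-1$ (Cor. 4).

## 2 Related Work

**Identifiability.** The approximate guarantee in [2] controls the encoder in mean square. Nicollier et al. [3] extend exact identifiability to other latent geometries. Planning requires control of the *inverse* of the encoder along an entire segment, which these statements do not supply away from the optimum.

**Planning.** Kang et al. [4] prove that Gaussian regularization can cause planning regret when the state covariance is anisotropic. Their encoders are linear, and the effect disappears in the isotropic world studied here. Experiments find that prediction accuracy is a poor proxy for planning [5], while the smoothness of latent paths is a good one [6]. It is also known that linear interpolation leaves the typical set of a high-dimensional Gaussian [7], and that invertible networks can have exploding inverses [8]. We know of no earlier dimension threshold, or matching bounds, for planning in terms of the alignment loss.

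**Inverses of Sobolev Maps.** The exponent $N-1$ comes from geometric analysis. Csörnyei, Hencl and Malý [9] proved that a homeomorphism in $W^{1,N-1}$ has an inverse of locally bounded variation, and Hencl [10] showed that this exponent is sharp. We borrow the ideas of thin tentacles (see [11]), cavitation [12] and additive coupling layers [13]. Our examples must in addition preserve the Gaussian exactly, have nearly minimal energy, and spoil randomly chosen segments.

## 3 The Learner and the Planner

Throughout, $N\ge2$, $\gamma=\mathcal N(0,I_N)$, and $\Phi$ is the standard normal distribution function. We write $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $N$ unless stated otherwise.

### 3.1 The Learner

As in [2], a positive pair is $z\sim\gamma$ and $z'=\rho z+\sqrt{1-\rho^2}\,\eta$, with independent $\eta\sim\gamma$. The map $h$ is the encoder composed with the unknown mixing. Let $\mathcal H_N$ be the set of homeomorphisms of $\mathbb R^N$ such that $h(z)\sim\gamma$ and both $h$ and $h^{-1}$ are locally Lipschitz.

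Let $W_d$ be the total variance of $h$ at Hermite degree $d$, so that $\sum_{d\ge1}W_d=N$. By Mehler's formula, the normalized gap in [2, Thm. 3] is
$$D_\rho(h)=\frac{\mathbb E|h(z')-h(z)|^2-2(1-\rho)N}{2\rho(1-\rho)}=\sum_{d\ge2}W_d\,(1+\rho+\dots+\rho^{d-2}).$$
We use its largest value,
$$\Delta(h)=\sup_{0<\rho<1}D_\rho(h)=\sum_{d\ge2}(d-1)W_d=\mathbb E|\nabla h|^2-N. \tag{1}$$
This is the excess Dirichlet energy of [2, App. E]. An encoder with small $\Delta$ is nearly optimal at every view correlation at once.

### 3.2 The Planner

We take the planner and path-length metric of [2, Sec. 6.4 and App. H.12], with exact decoding. Draw a start and a goal independently from $\gamma$, and let $y_0,y_1$ be their embeddings. The *plan* is
$$\zeta(t)=h^{-1}(y_t),\qquad y_t=(1-t)y_0+ty_1 .$$
Let $\mathrm{Len}_T$ be the length of the polygon through $\zeta(0),\zeta(1/T),\dots,\zeta(1)$, and let $\mathrm{Len}_\infty$ be the length of $\zeta$. The *regret* is
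$$\mathcal R_T(h)=\mathbb E\min\Big\{1,\ \frac{\mathrm{Len}_T}{|\zeta(1)-\zeta(0)|}-1\Big\}.$$
We have $\mathcal R_T\le\mathcal R_\infty\le1$, and rotations have zero regret. Because of the truncation, no lower bound can come from a few enormously long plans.

## 4 Geometry of the Decoder

**Why Three Dimensions?** Suppose $h$ stretches $N-1$ directions by a factor $\lambda$. To preserve volume, it must compress the last direction by $\lambda^{N-1}$. Alignment charges $\lambda^2$ for this, while a plan crossing the region is lengthened by $\lambda^{N-1}$. The charge covers the damage exactly when $N\le3$.

**Building Exactly Gaussian Encoders.** We use the classical generating-function description of area-preserving maps. Let $\sigma(s,w)$ and $v(s,w)$ be locally Lipschitz on an open rectangle, with $\sigma_s=v_w=J$ bounded between positive constants. Subscripts denote derivatives. Suppose $(s,w)\mapsto(\sigma,w)$ and $(s,w)\mapsto(s,v)$ are bijections of the rectangle. Both have Jacobian $J$. Hence $(\sigma,w)\mapsto(s,v)$ is locally bi-Lipschitz and preserves area, and its differential is
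$$\begin{pmatrix}1/J&-\sigma_w/J\\ v_s/J&J-v_s\sigma_w/J\end{pmatrix}. \tag{2}$$

## 5 Theory

### 5.1 Forward Direction: Alignment Certifies Planning up to Dimension Three

> **Theorem 1 (Approximate Planning).** Let $h\in\mathcal H_N$ have $\Delta(h)<\infty$, and put $q=\max\{2,N-1\}$. There is $Q\in O(N)$ with $\mathbb E|\nabla h-Q|^2\le3\Delta(h)$ and
> $$\mathcal R_\infty(h)\le C\big(\Delta(h)+\mathbb E|\nabla h-Q|^q\big).$$
> In particular, if $N\le3$, then $\mathcal R_T(h)\le C\Delta(h)$ for every $T\le\infty$.

**Proof Sketch.** The speed of the plan is governed by cofactors of $\nabla h$ divided by its determinant. A Gaussian-preserving map can have a tiny determinant, but only where the plan has strayed from the latent segment. A stopping-time argument shows that it rarely strays that far. (Proof in App. A.)

**Interpretation.** This gives a guarantee in the dimension of the experiment in [2]. The regret is linear in the gap, although the root-mean-square recovery error can be of order $\sqrt\Delta$.

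### 5.2 Converse Direction: From Dimension Four, Plans Can Go Everywhere

> **Theorem 2 (Space-Filling Plans).** Let $N\ge4$ and $\varepsilon>0$. There is a smooth diffeomorphism $h\in\mathcal H_N$ with $\Delta(h)\le\varepsilon$ and $\mathbb P(h(z)\ne z)\le\varepsilon$ such that, with probability at least $1-\varepsilon$, the plan passes within $\varepsilon$ of every point of the ball $\{|z|\le1/\varepsilon\}$.

**Proof Sketch.** Three coordinates suffice to funnel most plans through tiny balls at little cost. A ball of radius $r$ in $\mathbb R^3$ has capacity of order $r$, so its contents can be moved far along a fourth coordinate almost for free. We aim this detour at one target after another. (Proof in App. B.)

**Interpretation.** These encoders have almost perfect linear probes, exactly Gaussian embeddings and almost optimal loss at every $\rho$. Yet their regret tends to one, and their plans enter any prescribed open set with probability tending to one.

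### 5.3 Lipschitz Encoders and Other Losses

> **Theorem 3 (Sharp Worst-Case Regret).** There is $L_0=L_0(N)$ such that, for $L\ge L_0$ and $0<\delta\le1$,
> $$\sup\{\mathcal R_\infty(h):h\in\mathcal H_N,\ \mathrm{Lip}(h)\le L,\ \Delta(h)\le\delta\}\asymp\min\{1,\ \delta L^{\max\{N-3,0\}}\}.$$

The infinitesimal gap of the loss $\mathbb E|h(z')-h(z)|^p$ is $\Delta_p(h)=\mathbb E|\nabla h(z)\,\nu|^p-1$, where $\nu$ is an independent uniform unit vector. Thus $\Delta_2=\Delta/N$.

> **Corollary 4 (Critical Alignment Exponent).** Let $p\ge2$. If $p\ge N-1$, then $\mathcal R_\infty\le C_{N,p}\Delta_p$ on $\mathcal H_N$. If $p<N-1$, there are smooth $h\in\mathcal H_N$ with $\Delta_p(h)$ arbitrarily small and $\mathcal R_\infty(h)\ge c$.

**Proof Sketch.** The upper bounds follow from Theorem 1. For the lower bounds we chain $N-1$ couplings of slope $\lambda$ inside a thin shell. Their slopes multiply in the decoder but not in the encoder. (Proofs in App. C.)

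### 5.4 Finite Horizons

> **Theorem 5 (Compounding with the Horizon).** For $N\ge4$ and all sufficiently large $T$,
> $$\frac{cT}{\log^6T}\ \le\ \sup_{h\in\mathcal H_N,\ 0<\Delta(h)<\infty}\frac{\mathcal R_T(h)}{\Delta(h)}\ \le\ CT .$$

**Proof Sketch.** Outside a set of measure $O(\Delta)$, the encoder is a small Lipschitz perturbation of a rotation, and each waypoint has one chance to hit that set. For the lower bound we open a thin channel among typical embeddings and fill it with states from the Gaussian tail. The cost exceeds the channel's volume only by logarithmic factors. (Proof in App. D.)

**Interpretation.** Up to dimension three, refining a plan never worsens the guarantee. From dimension four on, the guarantee deteriorates almost linearly in the number of waypoints.

## 6 Limitations

**Does One Correlation Suffice?** Theorem 1 uses the supremum in (1). A small gap at one fixed $\rho$ does not control $\mathcal R_\infty$ in any dimension $N\ge2$. With second derivatives, however, $\Delta\le D_\rho+\frac{1-\rho}2\,\mathbb E|\nabla^2h|^2$. Both facts are proved in App. C.

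**Worst Cases and Other Planners.** Our examples show what the loss cannot certify. We do not claim that gradient descent finds them, and we treat only straight-line planning. The lower bound in Theorem 5 uses gaps of at most $T^{-3+o(1)}$. We do not determine the smallest gap that permits constant regret at a given finite horizon.

## 7 Discussion

Approximate identifiability is an average over states, whereas a plan must behave well at every point of a curve. Squared alignment bridges this difference up to dimension three, so planning experiments with two latent variables cannot show the failure in Theorem 2. In higher dimensions a guarantee needs another ingredient. Theorem 3, Corollary 4 and Theorem 5 give the price of three natural ones: a Lipschitz bound, a higher moment and a bounded horizon.

## References

[1] R. Balestriero, Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.

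[2] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379.

[3] L. Nicollier et al. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656.

[4] M. Kang, Y. Oh, S. Kim, J. Lee. Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441.

[5] J. Cheung, Z. He. One-step prediction fidelity is a poor proxy for planning performance in JEPA world models. arXiv:2610.19375.

[6] M. Ren et al. The content-geometry tradeoff in world models: When JEPA learns latent maps. arXiv:2611.35007.

[7] T. White. Sampling generative networks. arXiv:1609.04468.

[8] J. Behrmann et al. Understanding and mitigating exploding inverses in invertible neural networks. AISTATS, 2021.

[9] M. Csörnyei, S. Hencl, J. Malý. Homeomorphisms in the Sobolev space $W^{1,n-1}$. J. Reine Angew. Math. 644, 2010.

[10] S. Hencl. Sharpness of the assumptions for the regularity of a homeomorphism. Michigan Math. J. 59, 2010.

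[11] O. Bouchala, S. Hencl, A. Molchanova. Injectivity almost everywhere for weak limits of Sobolev homeomorphisms. arXiv:1912.05413.

[12] J. M. Ball. Discontinuous equilibrium solutions and cavitation in nonlinear elasticity. Phil. Trans. R. Soc. A 306, 1982.

[13] L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516.

[14] L. Ambrosio, E. Bruè, D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. arXiv:1712.06315.

---

## Appendix A: Proof of Theorem 1

Write $\dot y=y_1-y_0$. We have $y_t\sim\mathcal N(0,(1-2t(1-t))I)$, so the density of $y_t$ relative to $\gamma$ is at most
$$2^{N/2}e^{-t(1-t)|y|^2}\le2^{N/2}. \tag{3}$$
We also use, for vectors $b\neq0$ and $e$,
$$|b+e|-\langle b+e,\ b/|b|\rangle\le\min\{2|e|,\ |e|^2/(2|b|)\}. \tag{4}$$
The second bound follows from concavity of the square root.

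**Step 1: Choosing the rotation.** The matrix $M=\mathbb E[h(z)z^\top]=\mathbb E\nabla h$ has singular values at most one. Composing $h$ with an orthogonal map leaves the plan unchanged, so we may assume $M\succeq0$ and take $Q=I$. Then $\operatorname{tr}M\ge|M|^2=W_1\ge N-\Delta$. For $u(z)=h(z)-z$ this gives
$$\mathbb E|u|^2=2N-2\operatorname{tr}M\le2\Delta,\qquad \mathbb E|\nabla u|^2=\Delta+2N-2\operatorname{tr}M\le3\Delta. \tag{5}$$
Gaussian integration by parts and Young's inequality give $\mathbb E|z|^2|u|^2\le2N\,\mathbb E|u|^2+4\,\mathbb E|\nabla u|^2$.

Put $f(y)=\min\{1,|h^{-1}(y)-y|^2\}$. At $y=h(z)$ we have $(1+|y|^2)f(y)\le(3+2|z|^2)|u(z)|^2$. Hence
$$\int(1+|y|^2)f\,d\gamma\le C\Delta. \tag{6}$$

**Step 2: Averaging along segments.** Let $R=1+|y_0|+|y_1|$. For $j=1,2$, Gaussian conditioning gives $\mathbb E[R^{2j}\mid y_t=y]\le C(1+|y|^2)^j$. Integrating the first expression in (3) over $t$ gives at most $C/(1+|y|^2)$. So, for every $\phi\ge0$,
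$$\mathbb E\Big[R^{2j}\int_0^1\phi(y_t)\,dt\Big]\le C\int(1+|y|^2)^{j-1}\phi\,d\gamma. \tag{7}$$
Define
$$A(y)=\nabla h(h^{-1}(y)),\qquad F=|A-I|^2+|A-I|^q,\qquad X=\int_0^1F(y_t)\,dt,$$
$$Z=R^2f(y_0)+R^4\int_0^1f(y_t)\,dt+R^2X .$$
By (5)–(7), $\mathbb EZ\le C(\Delta+\mathbb E|\nabla h-I|^q)$.

**Step 3: The plan stays near the segment.** Let $e_t=\zeta(t)-y_t$, a Lipschitz function of $t$. Almost surely, for almost every $t$, the chain rule and change of variables give
$$\dot e_t=(A^{-1}-I)\dot y,\qquad|\det A|=\exp\big((|y_t|^2-|\zeta(t)|^2)/2\big),$$
with $A=A(y_t)$.

Suppose $R|e_t|\le1$. Then $|\det A|\ge e^{-3/2}$, so $\|A^{-1}\|_{\rm op}\le e^{3/2}|A|^{N-1}$. Therefore
$$|\dot e_t|\le2|\dot y|\sqrt F\quad\text{if }|A-I|\le\tfrac12,\qquad|\dot e_t|\le C|\dot y|F\quad\text{otherwise}. \tag{8}$$
Since $|\dot y|\le R$ and $|e_t|^2=f(y_t)$ at such times,
$$\frac d{dt}R^2|e_t|^2\le CR^3|e_t|(\sqrt F+F)\le C\big(R^4f(y_t)+R^2F\big).$$
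If $Z<1$, then $R|e_0|<1$, and $R^2|e_t|^2\le CZ$ up to the first time that $R|e_t|=1$. For $Z\le c$, with $c$ small, that time never comes. Then (8) holds along the whole plan.

**Step 4: Assembly.** Let $Z\le c$. Since $X\le Z$, decreasing $c$ ensures $\int|\dot e_t|\,dt\le|\dot y|/2$, and so $|\zeta(1)-\zeta(0)|\ge|\dot y|/2$. By (4) and (8),
$$\mathrm{Len}_\infty-|\zeta(1)-\zeta(0)|\le\int_0^1\Big(|\dot\zeta|-\big\langle\dot\zeta,\dot y/|\dot y|\big\rangle\Big)dt\le C|\dot y|X .$$
Thus $\mathcal R_\infty\le\mathbb P(Z>c)+C\,\mathbb EX\le C\,\mathbb EZ$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal G$ be the set of smooth $\gamma$-preserving diffeomorphisms with bounded gradient. For $H\in\mathcal G$, let $\operatorname{supp}H$ be the closure of $\{H\neq\mathrm{id}\}$, and put
$$\operatorname{size}(H)=\mathbb E\big[(1+|\nabla H|^2)\mathbf 1_{\operatorname{supp}H}\big].$$
If $h\in\mathcal G$ and $\Theta\in\mathcal G$ has compact support, then (1) and the chain rule give
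$$\Delta(h\circ\Theta\circ H\circ\Theta^{-1})\le\Delta(h)+C_{h,\Theta}\operatorname{size}(H). \tag{9}$$
We build maps in the coordinates $x_i=\Phi(z_i)$, where $\gamma$ is Lebesgue measure on $(0,1)^N$. Size is always measured in the original coordinates. Write $K_\eta=[\eta,1-\eta]^N$.

### B.1 A Planar Funnel

> **Lemma 6.** For $0<r<1/2$ there is a smooth area-preserving diffeomorphism $P=(P^1,P^2)$ of $\mathbb R^2$, supported in $(-1,1)^2$, such that
> $$P^{-1}(s,0)=(rs,0)\ \text{ for }|s|\le\tfrac14,\qquad|\nabla P^2|\le C,\qquad\int_{(-1,1)^2}|\nabla P|^2\le Cr^{-1/2}.$$

*Proof.* Fix smooth $b,k$ supported in $(-1,1)$, with $-\frac12\le b',k'\le1$. Require $b(s)=s$ for $|s|\le\frac14$, and $k(0)=0$, $k'(0)=1$, $k'(w)\le1-w^2$ on $[-1,1]$. Let $P$ be the map of Section 4 given by
$$\sigma=s-(1-r)b(s)k'(w),\qquad v=w-(1-r)b'(s)k(w).$$
Setting $w=0$ gives the first claim. On the square,
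$$J=1-(1-r)b'k'\ge\max\{r,\ (1-b')/3,\ w^2/2\}.$$
The function $1-b'$ is nonnegative with bounded second derivative, so $|b''|^2\le C(1-b')\le CJ$. Also $|k|^2\le w^2\le2J$. Hence $|v_s|\le CJ$.

Since $\sigma_w$ is bounded, the second row of (2) is bounded and the first is at most $C/J$. As $d\sigma\,dw=J\,ds\,dw$, the energy is at most $C\int_{-1}^1dw/(r+w^2)\le Cr^{-1/2}$. ∎

### B.2 One Detour

> **Lemma 7.** Let $N\ge4$, $0<\eta<p<1-\eta$ and $\delta,\varepsilon>0$. Let $\xi$ be a random continuous path in the cube. Let $E$ be the event that $\xi$ has a subarc in $K_\eta$ on which $x_3$ is not constant. There are maps $H\in\mathcal G$ of arbitrarily small size such that $H^{-1}\circ\xi$ meets $\{x\in K_{\eta/2}:|x_4-p|<\delta\}$ with probability at least $\mathbb P(E)-\varepsilon$.

*Proof.* Constants may depend on $\eta,p,\delta$. We use an integer $m$, a number $r>0$ that is small depending on $m$, and $\ell=r^{3/4}$.

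**Step 1: Funnels.** On each plane $x_3=j/m\in[\eta,1-\eta]$, place a square grid of spacing $2\ell$ in the coordinates $(x_1,x_2)$. Give the grids independent uniform offsets. Keep the grid points $a=(a_1,a_2,j/m)$ with $a_1,a_2\in[\eta-\ell,1-\eta+\ell]$. Let $S$ be the union of the disjoint slabs $|x_3-j/m|\le\ell$.

For $i=1,2$, let $G_i$ act on $(x_i,x_3)$ by copies of $P$, scaled by $\ell$ and centered at the points $(a_i,j/m)$. Put $G=G_1\circ G_2$. This map involves only $x_{1:3}=(x_1,x_2,x_3)$.

Call $x\in K_\eta$ *caught* if, for some $a$, we have $x_3=a_3$ and $|x_i-a_i|\le\ell/4$ for $i=1,2$. The first three coordinates of $G^{-1}(x)$ are then within $\ell r$ of $a$.

The only input of $G_1$ altered by $G_2$ is $x_3$, and it is altered through $P^2$, which has bounded gradient. Thus $|\nabla G|\le C(|\nabla G_1|\circ G_2+|\nabla G_2|)$. Both maps preserve volume and $S$, so
$$\int_S|\nabla G|^2\le Cm\ell r^{-1/2}.$$

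**Step 2: Tentacles.** Let $\chi$ be a smooth cutoff supported in $\{|x_{1:3}|<1\}\times(\eta/2,1-\eta/2)$ and equal to one near the segment $\{0\}\times[\eta,1-\eta]$. Put $\psi=x_1(x_4-p)\chi$. The divergence-free field $\partial_4\psi\,e_1-\partial_1\psi\,e_4$ equals $-(x_4-p)e_4$ on that segment.

Its flow, for a sufficiently long fixed time, sends the segment into $\{|x_4-p|<\delta\}$. By continuity it also sends $\{|x_{1:3}|\le\kappa\}\times[\eta,1-\eta]$ there, for some $\kappa>0$.

Take the inverse of this flow map, rescale its first three coordinates by $\ell r/\kappa$, and put a copy at every $a$. Call the result $F$. For small $r$, the supporting tubes are disjoint and lie in $S$. Their total volume is at most $Cm\ell^{-2}(\ell r)^3$. The first three components of $F$ have gradient at most $C$. The fourth has gradient at most $C/(\ell r)$ on the tubes.

**Step 3: Cost.** Put $H=G\circ F$. Because $G$ involves only the first three coordinates, the large derivatives of $F$ and $G$ never multiply. Since $F$ preserves volume and $S$,
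$$\int_S(1+|\nabla H|^2)\le Cm(\ell r^{-1/2}+r/\ell)\le Cmr^{1/4}.$$
Each factor of $H$ changes a coordinate only within $[\eta/2,1-\eta/2]$. On this interval $(\Phi^{-1})'$ is bounded, and $\Phi'$ is bounded everywhere. Returning to Gaussian coordinates therefore gives $H\in\mathcal G$ and $\operatorname{size}(H)\le Cmr^{1/4}$, for all offsets.

**Step 4: Catching the path.** The map $H^{-1}=F^{-1}\circ G^{-1}$ sends every caught point into the required set. Fix a path in $E$ whose subarc has $x_3$-range of length $d>0$. It meets at least $dm-1$ of the planes. A chosen crossing point on each is caught with probability $1/16$, independently over the planes.

The failure probability is thus at most $(15/16)^{dm-1}$, whatever $r$ is. By dominated convergence we can choose $m$ so that failure on $E$ has probability at most $\varepsilon$. Now take $r$ as small as desired, and fix the offsets by Fubini's theorem. ∎

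### B.3 Assembly

Choose open balls $B_1,\dots,B_n$ such that a path meeting all of them passes within $\varepsilon$ of every point of $\{|z|\le1/\varepsilon\}$. We prove the following by induction on $k$. For every $\varepsilon'>0$, some $h\in\mathcal G$ has $\Delta(h)\le\varepsilon'$ and $\gamma(\operatorname{supp}h)\le\varepsilon'$, and its plan meets $B_1,\dots,B_k$ with probability at least $1-\varepsilon'$.

The identity handles $k=0$. Suppose $h$, with plan $\zeta$, handles $k-1$.

*Aiming.* In cube coordinates pick $o\in B_k$. Choose $\eta$ so that $o$ is interior to $K_\eta$ and $K_\eta$ has volume at least $1-\varepsilon'$. Let $\chi$ be a compactly supported cutoff equal to one near $K_{\eta/2}$, and put $\psi_i=-(x_i-o_i)(x_4-o_4)\chi$. The divergence-free field
$$\sum_{i\ne4}(\partial_4\psi_i\,e_i-\partial_i\psi_i\,e_4)$$
equals $o-x$ on the slice $K_{\eta/2}\cap\{x_4=o_4\}$. A long-time flow map $\Theta$ sends this slice into $B_k$. By continuity it does the same for $\{x\in K_{\eta/2}:|x_4-o_4|<\delta\}$, for some $\delta>0$.

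*The new visit.* Apply Lemma 7 to $\xi=\Theta^{-1}\circ\zeta$, with $p=o_4$ and tolerance $\varepsilon'$. By (3), $\xi(1/2)$ is interior to $K_\eta$ with probability at least $1-2^{N/2}\varepsilon'$. Given $y_{1/2}$, the derivative $\dot\xi_3(1/2)$ is a nonzero linear function of the independent Gaussian vector $\dot y$, so it is almost surely nonzero. Thus $\mathbb P(E)\ge1-2^{N/2}\varepsilon'$.

The encoder $\tilde h=h\circ\Theta\circ H\circ\Theta^{-1}$ decodes the latent segment to $\Theta\circ H^{-1}\circ\xi$. This path meets $B_k$ with probability at least $1-C\varepsilon'$.

*The old visits.* Before choosing $H$, fix a finite set of times at which $\zeta$ visits all of $B_1,\dots,B_{k-1}$ with probability at least $1-2\varepsilon'$. Such a set exists because the balls are open and $\zeta$ is continuous. By (3), at each of these times the new plan differs from $\zeta$ with probability at most $2^{N/2}\operatorname{size}(H)$.

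Take $\operatorname{size}(H)$ small and use (9). Then $\tilde h$ satisfies the claim for $k$, with $C\varepsilon'$ in place of $\varepsilon'$. Since $C$ depends only on $N$ and $\varepsilon'$ is arbitrary, the induction is complete. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

The upper bound in Theorem 3 follows from Theorem 1 and $|\nabla h-Q|^q\le CL^{q-2}|\nabla h-Q|^2$.

**Step 1: Chained couplings.** Embed the torus $\mathbb T^{N-1}=(\mathbb R/2\pi\mathbb Z)^{N-1}$ as a smooth hypersurface in $\mathbb R^N$. Take collar coordinates $(x_0,x_1,\dots,x_{N-1})$ with $x_0=0$ on the torus. After replacing $x_0$ by the integral of the density along the normal lines, $\gamma$ is Lebesgue measure in these coordinates.

Fix a nonzero smooth bump $0\le\chi\le1$ supported in $(0,1)$. For small $\theta>0$ and an integer $n$ with $\lambda=n\theta\ge1$, define $h(x)=\xi$ by
$$\xi_0=x_0,\qquad\xi_i=x_i-\theta\chi(x_0/\theta)\sin(nx_{i-1})\quad(1\le i\le N-1).$$
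This is a triangular diffeomorphism with unit Jacobian. It extends by the identity outside the shell $\{0<x_0<\theta\}$. Consequently $h\in\mathcal H_N$, and
$$\mathrm{Lip}(h)\le C\lambda,\qquad\Delta_p(h)\le C_{N,p}\theta\lambda^p,\qquad\mathbb E|h(z)-z|^2\le C\theta^3. \tag{10}$$
Along a plan, $\dot x_i=\lambda\chi\cos(nx_{i-1})\dot x_{i-1}+O(|\dot y|)$. Iterating gives $|\dot\zeta|\le C\lambda^{N-1}|\dot y|$ and
$$\dot x_{N-1}=(\lambda\chi)^{N-1}\dot\xi_0\prod_{i=0}^{N-2}\cos(nx_i)+O(\lambda^{N-2}|\dot y|). \tag{11}$$

**Step 2: Regret.** Fix a short segment that crosses the torus at its midpoint, with $\dot\xi_0>0$ throughout. Let $\Omega$ be the event that $(y_0,y_1)$ lies in a small fixed neighborhood of its endpoint pair.

On $\Omega$, for small $\theta$, the endpoints are fixed by $h$, we have $|\dot y|\asymp1$ and $\dot\xi_0\ge c$, and the segment spends time at most $C\theta$ in the shell. Let $Y$ be the length of the plan inside the shell. Then
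$$cY-C\theta\le\frac{\mathrm{Len}_\infty}{|\dot y|}-1\le C\theta\lambda^{N-1}.$$

The measure $\mathbb E[\mathbf 1_\Omega\int_0^1\mathbf 1\{y_t\in\cdot\}\,dt]$ has density at least $c$ on a fixed neighborhood of the midpoint. The map $h$ preserves measure and moves points by at most $C\theta$. So (11) gives, for a fixed box $V\subset\mathbb T^{N-1}$,
$$\mathbb E[\mathbf 1_\Omega Y]\ge c\lambda^{N-1}\int_{(0,\theta)\times V}\chi(x_0/\theta)^{N-1}\prod_{i=0}^{N-2}|\cos nx_i|\,dx-C\theta\lambda^{N-2}.$$
The integral factors and is at least $c\theta$. Hence there are constants $\lambda_0,c_1>0$ such that
$$\mathcal R_\infty(h)\ge c\,\theta\lambda^{N-1}\qquad\text{whenever }\lambda\ge\lambda_0\text{ and }\theta\lambda^{N-1}\le c_1. \tag{12}$$

**Step 3: Parameters.** Take $\lambda_*=\lambda_0$ if $N\le3$, and $\lambda_*=cL$ if $N\ge4$. Put $\theta=c\min\{\delta\lambda_*^{-2},\lambda_*^{1-N}\}$ and $n=\lceil\lambda_*/\theta\rceil$. Then $\lambda\in[\lambda_*,2\lambda_*]$. For small $c$ and large $L_0$, (10) and (12) prove Theorem 3. ∎

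**Proof of Corollary 4.** Jensen's inequality gives $1+\Delta_p\ge(1+\Delta/N)^{p/2}$, so $\Delta\le N\Delta_p$. Normalize $h$ as in App. A. For $p\ge2$ and a unit vector $\nu$, uniform convexity gives
$$|b|^p\ge1+p\langle\nu,b-\nu\rangle+c_p|b-\nu|^p .$$
Insert $b=\nabla h\,\nu$ and average. The linear term has mean $p(\operatorname{tr}M-N)/N\ge-p\Delta/N$. Hence $\mathbb E|\nabla h-I|^p\le C_{N,p}\Delta_p$.

If $p\ge N-1$, then $2\le q\le p$, and Theorem 1 gives the bound. If $p<N-1$, use (10) and (12) with $\theta\asymp\lambda^{1-N}$ and $\lambda\to\infty$. ∎

**Remark: a single correlation.** The last family has $\mathcal R_\infty\ge c$ for every $N\ge2$, while $D_\rho\le\mathbb E|h(z)-z|^2/(1-\rho)\to0$ at each fixed $\rho$. In the other direction, $1-\rho^j\le j(1-\rho)$ gives
$$\Delta-D_\rho\le\frac{1-\rho}2\sum_dd(d-1)W_d=\frac{1-\rho}2\,\mathbb E|\nabla^2h|^2 .$$

## Appendix D: Proof of Theorem 5

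### D.1 Upper Bound

We use the Gaussian Lusin inequality [14, Thm. 4.1; see also Thm. 2.2 and Props. 2.3 and 3.1]. For $u\in W^{1,2}(\gamma;\mathbb R^N)$ there is $G\ge0$ with $\mathbb EG^2\le C\,\mathbb E(|u|^2+|\nabla u|^2)$ such that
$$|u(x)-u(x')|\le(G(x)+G(x'))|x-x'|$$
for all $x,x'$ outside a null set.

Apply it to the function $u$ in (5), and put $G_j=G(\zeta(j/T))$. By (3), $\mathbb EG_j^2\le C\Delta$. So all $G_j$ are at most $1/8$, except with probability $CT\Delta$.

On that event the increments $d_j=\zeta(j/T)-\zeta((j-1)/T)$ satisfy $|d_j-\dot y/T|\le(G_j+G_{j-1})|d_j|$. Therefore
$$|d_j-\dot y/T|\le\frac43(G_j+G_{j-1})\frac{|\dot y|}T\le\frac{|\dot y|}{3T}.$$
The distance from start to goal is then at least $2|\dot y|/3$. By (4), $\mathrm{Len}_T$ exceeds it by at most $C|\dot y|T^{-1}\sum_jG_j^2$. Thus $\mathcal R_T\le CT\Delta$. ∎

### D.2 Lower Bound

**Step 1: Reduction to a square.** On the cylinder $|z_{1:3}|\le1$, let $\sigma$ be the Gaussian measure of the three-dimensional ball of radius $|z_{1:3}|$, divided by that of the unit ball. Let $w=\Phi(z_4)$. Conditionally on the cylinder, $(\sigma,w)$ is uniform on the unit square and independent of the direction of $z_{1:3}$ and of $z_5,\dots,z_N$.

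An area-preserving map $(\sigma,w)\mapsto(s,v)$ therefore defines a $\gamma$-preserving map $h$, which keeps that direction and those coordinates. We set $h=\mathrm{id}$ outside the cylinder.

Write $|z_{1:3}|=\varrho(\sigma)$ and $U=\Phi'\circ\Phi^{-1}$. By (2), the nontrivial entries of $\nabla h$ in the polar frame are the diagonal entries
$$E_1=\frac{\varrho(s)}{\varrho(\sigma)}\ \text{(twice)},\qquad E_2=\frac{\varrho'(s)}{\varrho'(\sigma)J},\qquad E_3=\frac{U(w)}{U(v)}\Big(J-\frac{v_s\sigma_w}J\Big),$$
and the off-diagonal entries
$$E_4=-\frac{\varrho'(s)U(w)\sigma_w}J,\qquad E_5=\frac{v_s}{\varrho'(\sigma)U(v)J}.$$
Here $\varrho\asymp\sigma^{1/3}$ and $\varrho'\asymp\sigma^{-2/3}$, and both have logarithmic derivative $O(1/\sigma)$. Put $\iota(w)=U(w)/w$. On $(0,3/4]$, standard Gaussian tail bounds give $c\le\iota(w)\le C\sqrt{\log(2/w)}$ and $|(\log U)'|\le C/w$.

**Step 2: The channel.** Put $a=T^{-3}$, $\Lambda=\log(1/a)$ and $\mu=c_0a/\Lambda$, where $c_0$ is a small absolute constant. The channel has profile and inverse profile
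$$\psi(w)=\mu\,(w^{-1/3}-2^{1/3})_+^3,\qquad\omega(s)=\big(2^{1/3}+(s/\mu)^{1/3}\big)^{-3}.$$
Direct calculation gives
$$\psi\le\frac\mu w,\qquad w|\psi'|=\Big(\frac\mu w\Big)^{1/3}\psi^{2/3},\qquad\omega\asymp\frac\mu{\mu+s},\qquad s|\omega'|\le\omega\le\frac12 .$$

Choose three continuous functions on $[0,1]$.

- The function $\theta$ is $0$ on $[0,a/2]$ and $1-a^3$ on $[a,1]$, with $\log(1-\theta)$ affine in between. Thus $w|\theta'|\le6\Lambda(1-\theta)$.
- The probability density $\alpha$ is constant on $[0,a/4]$ and zero on $[a/2,1]$, with $\log(1+\alpha)$ affine in between. It is nonincreasing, $\alpha\le4/a$, and $w|\alpha'|\le C\Lambda(1+\alpha)$.
- The probability density $\beta$ is fixed, smooth and supported in $(1/2,1)$.

Let $A,B$ be the distribution functions of $\alpha,\beta$. Set
$$K(s)=\int_0^{\omega(s)}\theta,\qquad V=\int_0^1K=\int_0^1\theta\psi\le c_0a,\qquad e(w)=\theta\psi-V\alpha .$$
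Note that $K(s)=0$ for $s\ge2c_0/\Lambda$, and that $|e|\le Cc_0$. Define
$$J(s,w)=1-\theta(w)\mathbf 1\{s<\psi(w)\}+\alpha(w)K(s)+\beta(s)e(w).$$
The second term empties the channel, the third fills it from the tail, and the fourth restores the marginals. Indeed, $J$ integrates to one in each variable separately. For small $c_0$ it lies between positive constants depending on $a$.

Put $\sigma=\int_0^sJ\,ds'$ and $v=\int_0^wJ\,dw'$. Both are continuous, and locally Lipschitz for $s>0$. By Section 4 they define an area-preserving homeomorphism of the square. It is the identity for $w\ge1/2$ and on the side $s=1$.

With constants depending on $a$, we have $\sigma\asymp s$, $v\asymp w$, $|\sigma_w|\le C_as^{2/3}$ and $|v_s|\le C_as^{-2/3}$. So $\nabla h$ is locally bounded, including near the axis $z_{1:3}=0$. Its determinant is locally bounded away from zero because $h$ preserves $\gamma$. Hence $h\in\mathcal H_N$.

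**Step 3: Energy in the channel and the tail.** Consider the region where $s\le1/2$ and either $w\le a/2$ or $s<\psi(w)$. We claim that
$$\sigma\le C\Lambda sJ,\qquad w|\sigma_w|\le C\Lambda^2sJ,\qquad s|v_s|\le4v,\qquad wJ\le v\le\tfrac34. \tag{13}$$

If $w\le a/2$, then
$$J=1+\alpha K,\qquad\sigma=s+\alpha\int_0^sK,\qquad v=w+AK .$$
Since $K\le\omega\le2K+a$, we have $(1+\alpha)\omega\le5J$. Also $\int_0^sK\le C\mu\log(1+s/\mu)\le C\Lambda s\,\omega(s)$. These give the first two bounds. The third follows from $s|v_s|\le A\omega\le2AK+4w$. The fourth follows from $w\alpha\le A$ and $K\le1/2$.

If $w\ge a/2$ and $s<\psi(w)$, then
$$J=1-\theta,\qquad\sigma=sJ,\qquad v=w+\int_w^{\omega(s)}\theta .$$
Since $\theta\ge1/2$ beyond $2w$, we get $\omega/2\le v\le\omega$. All four bounds follow.

Substituting (13) into the five entries gives
$$|E_1|+|E_2|+|E_5|\le C\Lambda\sigma^{-1/3},\qquad|E_3|+|E_4|\le C\Lambda^2\iota(w).$$
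In the coordinates $(\sigma,w)$, the region lies in $\{w\le a\}\cup\{\sigma\le a^3\}$. Its contribution to $\mathbb E|\nabla h-I|^2$ is therefore at most $Ca\Lambda^5$. This is where $N\ge4$ is used: three radial coordinates produce the integrable singularity $\sigma^{-2/3}$.

**Step 4: Energy elsewhere.** Suppose $a/2\le w\le1/2$ and $\psi(w)\le s\le1/2$. Then $J=1$, $v=w$ and $\sigma=s-\theta\psi$. So $E_3=1$, $E_5=0$, and
$$|E_1-1|+|E_2-1|\le C\min\{(\psi/\sigma)^{1/3},\psi/\sigma\},\qquad|E_4|\le C\Lambda\,\iota(w)(\psi/s)^{2/3}.$$
At fixed $w$, the squares integrate to at most $C\Lambda^3\psi(w)$. The contribution is at most $C\Lambda^3\int_{a/2}^{1/2}\psi\le Ca\Lambda^3$.

Finally, suppose $s\ge1/2$ and $w\le1/2$. Then
$$J=1+\beta e,\qquad\sigma=s-(1-B)e,\qquad v=w+\beta\int_0^we .$$
With $m(w)=\min\{1,a/w\}$, we have
$$|e|+\frac1w\Big|\int_0^we\Big|\le Cc_0m,\qquad w|e'|\le C\Lambda m .$$
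For small $c_0$, both $J$ and $v/w$ lie in $[1/2,3/2]$, and $\sigma\ge1/4$. The five entries then give $|\nabla h-I|\le C\Lambda\iota m$. This contributes at most $Ca\Lambda^3$.

Altogether,
$$\Delta(h)\le\sum_{d\ge2}dW_d\le\mathbb E|\nabla h-I|^2\le Ca\Lambda^5. \tag{14}$$

**Step 5: Regret.** For $s\le\mu$ we have $\omega(s)>1/12$, so $v(s,a/2)\ge\omega(s)/2>1/24>\Phi(-2)$. Since $v$ increases with $w$, every point of
$$\mathcal Z=\{y:\ |y_{1:3}|\le\varrho(\mu),\ y_4\le-2\}$$
decodes to a state with $z_4\le\Phi^{-1}(a/2)$. For large $T$ we have $\varrho(\mu)<1/(2T)$.

For $T/3\le j\le2T/3$, consider the event
$$y_{j/T}\in\mathcal Z,\qquad|y_{j/T}|\le3,\qquad1\le|\dot y_{1:3}|\le|\dot y|\le2 .$$
These events are disjoint, because distinct waypoints differ by at least $1/T$ in their first three coordinates. Each has probability at least $c\mu$, because $(y_0,y_1)\mapsto(y_t,\dot y)$ has unit Jacobian and both endpoints have norm at most $5$.

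On each event, the first three coordinates of both endpoints have norm at least $1/4$. For large $T$, $K$ vanishes there, so $v/w\in[1/2,3/2]$, with $v=w$ when $w\ge1/2$. The decoded start and goal are therefore bounded by a constant.

The $j$-th waypoint, however, has fourth coordinate at most $\Phi^{-1}(a/2)$, which tends to $-\infty$. So for large $T$ the truncated regret equals one on each event. With (14),
$$\mathcal R_T(h)\ge cT\mu\ge\frac{cT}{\Lambda^6}\,\Delta(h).$$
Here $\Lambda=3\log T$, and $\Delta(h)>0$ because $h$ is not linear. ∎
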